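\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mtp}{{\rm MTP}_{2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dependence in elliptical distributions via reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rossell and Zwiernik determined which elliptical densities are multivariate totally positive of order two, and deduced that only Gaussian generators allow this property in every dimension. We give a short, self-contained proof. The Hessian of an elliptical log-density is a combination of the identity and a reflection, so the least value of a mixed derivative on a contour can be read off from one formula. No constrained optimization or M-matrix theory is needed, and the hypotheses on the signs of the partial correlations and on smoothness at the centre can be dropped. A reflection also proves their characterization of zero partial correlations. We correct an endpoint in the statement of the dimension bound and extend the criterion to continuous generators.
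\end{abstract}

\maketitle

\section{Introduction}

Total positivity is a standard notion of positive dependence \citep{KR80}. A Gaussian vector has this property exactly when its partial correlations are nonnegative \citep{KR83}. For other elliptical laws the radial profile matters too. The bivariate problem was treated by \citet{S83} and by \citet[Proposition~1.2]{AGR05}; see also \citet{AR24}. \citet{RZ21} extended the criterion of Abdous et al.\ to all dimensions and showed that it forces Gaussianity as the dimension grows. This result, their Theorems~4.16 and~4.19, is the one for which we give a simpler proof. All references to their statements are to the arXiv version dated October 20, 2020.

We first fix the terminology. Throughout, $d\ge2$, $\Sigma$ is a positive definite $d\times d$ matrix, and $K=\Sigma^{-1}$.

\begin{defn}
We write $X\sim E(\mu,\Sigma)$, and call $X$ elliptical, if the characteristic function of $X-\mu$ at $u$ depends only on $u^T\Sigma u$. We say that $X$ has density generator $\varphi_d:[0,\infty)\to[0,\infty)$ if it has density
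\begin{equation}\label{eq:density}
p(x)=|\Sigma|^{-1/2}\,\varphi_d\big((x-\mu)^TK(x-\mu)\big).
\end{equation}
\end{defn}

\begin{defn}
A function $p\ge0$ on $\R^d$, or a random vector with density $p$, is multivariate totally positive of order two ($\mtp$) if
\begin{equation}\label{eq:mtp}
p(x)p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y\in\R^d,
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
\end{defn}

The partial correlations are $\rho_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$ for $i\ne j$, and $\rho_*$ is the smallest of them. With $\phi=\log\varphi_d$ twice differentiable, the criterion comes down to one inequality (Theorem~\ref{th:main}):
\begin{quote}
$X$ is $\mtp$ if and only if $|t\phi''(t)|\le-\rho_*\big(\phi'(t)+t\phi''(t)\big)$ for every $t>0$.
\end{quote}
Like Rossell and Zwiernik, we begin with the classical test that the mixed derivatives of $\log p$ be nonnegative. They then change variables and find the extremes of a quadratic form on an ellipsoid, using Lagrange multipliers and a Schur complement. We observe that, along a contour of $p$, a mixed derivative is an affine function of the inner product of two unit vectors. Its extremes occur where these vectors are equal or opposite. The dimension bound (Theorem~\ref{th:dim}) then needs only that the sum of the entries of $K$ is positive.

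Section~\ref{sec:ell} introduces the reflections. Section~\ref{sec:graphs} applies them to the other principal result of \citet{RZ21}, on zero partial correlations. Section~\ref{sec:pos}, which does not depend on Section~\ref{sec:graphs}, contains the main proof. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} compares the arguments.

We write $X_{(i)}$ and $X_{(ij)}$ for $X$ with the indicated coordinates deleted, and $e_1,\dots,e_d$ for the standard basis of $\R^d$.

\section{Elliptical distributions and reflections}\label{sec:ell}

Translating the coordinates and multiplying them by positive constants changes neither the generator, the partial correlations, nor any property studied below. In all proofs we therefore take $\mu=0$ and $K_{ii}=1$. Put
\[
\ip xy=x^TKy,\qquad \|x\|^2=\ip xx .
\]
The $e_i$ are then linearly independent unit vectors with $\ip{e_i}{e_j}=-\rho_{ij}$, so $|\rho_{ij}|<1$. For $x\neq0$ the reflection
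\[
R_xw=w-2\,\frac{\ip xw}{\|x\|^2}\,x
\]
preserves this inner product. Since $\|e_i\mp e_j\|^2=2\ip{e_i\mp e_j}{e_i}$, we have
\begin{equation}\label{eq:swap}
R_xe_i=\pm e_j\qquad\text{when $x$ is a nonzero multiple of }e_i\mp e_j .
\end{equation}

\section{Partial correlation graphs}\label{sec:graphs}

The partial correlation graph omits the edge $ij$ when $K_{ij}=0$. The next statement is Theorem~3.4 of \citet{RZ21}, who derive it from the description of the conditional laws of an elliptical vector. All that is needed is the classical symmetry argument for linear regression; compare \citet{E86}.

\begin{thm}\label{th:zero}
Let $X\sim E(\mu,K^{-1})$ be nonconstant with finite second moments, and let $i\neq j$. Then $K_{ij}=0$ if and only if $\cov(g(X_i),X_j\mid X_{(ij)})=0$ almost surely for every $g$ for which this covariance exists.
\end{thm}

\begin{proof}
Each reflection $R$ satisfies $R^TKR=K$, hence $R\Sigma R^T=\Sigma$, so $RX$ has the same characteristic function as $X$. Now $R_{e_j}$ fixes $X_{(j)}$ and changes the sign of
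\[
\varepsilon_j=\ip X{e_j}=X_j-\sum_{k\neq j}\rho_{jk}X_k .
\]
Thus $\E(\varepsilon_j\mid X_{(j)})=0$, and conditioning first on $X_{(j)}$ gives
\[
\cov(g(X_i),X_j\mid X_{(ij)})=\cov(g(X_i),\rho_{ij}X_i\mid X_{(ij)}).
\]
This vanishes if $\rho_{ij}=0$. For the converse take $g(x)=x$. We must exclude that $\var(X_i\mid X_{(ij)})=0$ almost surely. In that case $\varepsilon_i$ would be a function of $X_{(i)}$, so $\varepsilon_i=\E(\varepsilon_i\mid X_{(i)})=0$. By \eqref{eq:swap} all the $\varepsilon_k$ have the same law, so $KX=0$, a contradiction.
\end{proof}

If $X_k=f_k(Y_k)$ with each $f_k$ strictly increasing, then $X_k$ and $Y_k$ generate the same $\sigma$-field. Hence $K_{ij}=0$ is also equivalent to $\cov(g(Y_i),f_j(Y_j)\mid Y_{(ij)})=0$ for all admissible $g$. This is the transelliptical version, their Theorem~3.5.

\section{Total positivity in elliptical distributions}\label{sec:pos}

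\subsection{Mixed derivatives}

The following test is classical \citep{T78}. We include a proof because we allow an exceptional point.

\begin{lem}\label{lem:test}
Let $F$ be continuous on $\R^d$ and twice differentiable away from $0$. Then $e^F$ is $\mtp$ if and only if $\partial_i\partial_jF(x)\ge0$ for all $i\ne j$ and $x\ne0$.
\end{lem}

\begin{proof}
For necessity, take logarithms in \eqref{eq:mtp} at $x+\delta e_i$ and $x+\eta e_j$, divide by $\delta\eta$, and let $\eta\downarrow0$ and then $\delta\downarrow0$. For sufficiency, write $x=z+u$ and $y=z+v$ with $z=x\wedge y$. The vectors $u,v\ge0$ have disjoint supports, and we may assume that both are nonzero. Put $G(r,s)=F(z+ru+sv)$. For all $r$ but at most one, the line $s\mapsto z+ru+sv$ avoids $0$, and on it $\partial_s\partial_rG=\sum_{i\neq j}u_iv_j\,\partial_i\partial_jF\ge0$. So the continuous function $G(r,1)-G(r,0)$ is nondecreasing in $r$. Comparing $r=0$ with $r=1$ gives \eqref{eq:mtp}.
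\end{proof}

\subsection{Characterization in terms of the generator}

In this subsection $\phi=\log\varphi_d$ is real-valued and continuous on $[0,\infty)$, and twice differentiable on $(0,\infty)$. Put
\[
\T=\{t>0:\phi'(t)<0\},\qquad \beta(t)=\frac{t\phi''(t)}{\phi'(t)}\quad(t\in\T).
\]
The set $\T$ is nonempty because $p$ is integrable.

\begin{thm}\label{th:main}
Let $X$ have density \eqref{eq:density}. The following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is $\mtp$.
\item[(ii)] $|t\phi''(t)|\le-\rho_*\big(\phi'(t)+t\phi''(t)\big)$ for all $t>0$.
\item[(iii)] On $(0,\infty)$ we have $\phi'\le0$, with $\phi''=0$ wherever $\phi'=0$, and
\begin{equation}\label{eq:bounds}
-\frac{\rho_*}{1+\rho_*}\le\beta(t)\le\frac{\rho_*}{1-\rho_*}\qquad\text{for all }t\in\T.
\end{equation}
\end{enumerate}
These conditions imply $\rho_*\ge0$ and $\inf_\T\beta>-1/2$.
\end{thm}

\begin{proof}
Let $m(t)=-\phi'(t)-t\phi''(t)$. For $t=\|x\|^2>0$ and $i\neq j$, the chain rule and the definition of $R_x$ give
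\begin{equation}\label{eq:key}
\begin{aligned}
\tfrac12\,\partial_i\partial_j\log p(x)
&=\phi'(t)\ip{e_i}{e_j}+2\phi''(t)\ip x{e_i}\ip x{e_j}\\
&=\rho_{ij}\,m(t)-t\phi''(t)\,\ip{R_xe_i}{e_j}.
\end{aligned}
\end{equation}
As $R_xe_i$ and $e_j$ are unit vectors, their inner product lies in $[-1,1]$. By \eqref{eq:swap} it takes both values $\pm1$ on every contour $\|x\|^2=t$. So, by Lemma~\ref{lem:test}, (i) is equivalent to
\begin{equation}\label{eq:pairs}
|t\phi''(t)|\le\rho_{ij}\,m(t)\qquad\text{for all $t>0$ and }i\ne j .
\end{equation}

Clearly \eqref{eq:pairs} contains (ii). Conversely, assume (ii). If $\rho_*=0$, then $\phi''=0$ and $m=-\phi'$ is a constant, positive since $\T\neq\emptyset$. If $\rho_*\ne0$, then $m$ is everywhere zero or of the sign of $\rho_*$. The same holds for $-\phi'=m+t\phi''$, because $|t\phi''|\le|m|$, so $\T\ne\emptyset$ forces $\rho_*>0$. In both cases $\rho_*\ge0$, $\phi'\le0$ and $m\ge0$. Since $\rho_{ij}\ge\rho_*$, we obtain \eqref{eq:pairs}.

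It remains to rewrite (ii), given $\phi'\le0$. Where $\phi'=0$ it says $\phi''=0$, as $|\rho_*|<1$. On $\T$, division by $-\phi'$ turns it into $|\beta|\le\rho_*(1+\beta)$, which is \eqref{eq:bounds}. The lower bound there exceeds $-1/2$ because $\rho_*<1$.
\end{proof}

\begin{rem}
Theorem~4.16 of \citet{RZ21} is the equivalence of (i) and (iii) under the additional assumptions that $\rho_*\ge0$ and that $p$ is twice differentiable at $\mu$ as well. It also lists the conditions $\phi'\le0$ and \eqref{eq:bounds} at $t=0$. These are automatic, since $\phi$ is nonincreasing and the interval in \eqref{eq:bounds} contains $0$.
\end{rem}

We now let $\Sigma$ vary. For $d=2$, read $1/(d-2)$ as $+\infty$.

\begin{thm}\label{th:dim}
The density \eqref{eq:density} is $\mtp$ for some $\Sigma$ if and only if $\phi'\le0$ on $(0,\infty)$, with $\phi''=0$ wherever $\phi'=0$, and
\begin{equation}\label{eq:dim}
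-\frac1d<\inf_\T\beta\le\sup_\T\beta<\frac1{d-2}.
\end{equation}
\end{thm}

\begin{proof}
Every $\Sigma$ has $\rho_*<1/(d-1)$, since
\[
0<\|e_1+\dots+e_d\|^2=d-\sum_{i\ne j}\rho_{ij}\le d-d(d-1)\rho_* .
\]
Every $\rho\in[0,1/(d-1))$ occurs as $\rho_*$: take $K=(1+\rho)I-\rho\mathbf 1\mathbf 1^T$, whose eigenvalues are $1+\rho$ and $1-(d-1)\rho$. As $\rho\uparrow1/(d-1)$, the bounds $-\rho/(1+\rho)$ and $\rho/(1-\rho)$ move strictly outwards to $-1/d$ and $1/(d-2)$. So \eqref{eq:bounds} holds for some attainable $\rho_*\geq0$ exactly when \eqref{eq:dim} holds. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{rem}
Theorem~4.19 of \citet{RZ21} is stated with the strict inequalities at each $t\in\T$, whereas its proof uses them for the infimum and supremum. The form \eqref{eq:dim} is the correct one: Example~\ref{ex:end} shows that the pointwise condition is not sufficient.
\end{rem}

\begin{cor}
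A fixed function $e^\phi$ is proportional to the generator of an $\mtp$ density in every dimension $d\geq2$ if and only if $\phi$ is affine with negative slope, that is, the densities are Gaussian.
\end{cor}

\begin{proof}
Letting $d\to\infty$ in \eqref{eq:dim} gives $\phi''=0$ on $\T$, and $\phi''=0$ off $\T$ by the same theorem. The slope is negative since $\T\neq\emptyset$. For the converse take $\Sigma=I$.
\end{proof}

\subsection{Generators without smoothness}

The proof of the main result is complete. We add that nothing was lost by taking logarithms, and that the criterion has a form without derivatives.

\begin{prop}\label{prop:cont}
Let $\varphi_d:[0,\infty)\to[0,\infty)$ be continuous. Then the density \eqref{eq:density} is $\mtp$ if and only if $\varphi_d>0$ everywhere and, on $(0,\infty)$,
\begin{equation}\label{eq:convex}
s\mapsto\phi(s^{1+\rho_*})\ \text{ is concave},\qquad s\mapsto\phi(s^{1-\rho_*})\ \text{ is convex}.
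\end{equation}
\end{prop}

\begin{proof}
Suppose that $p$ is $\mtp$. Choose $t>0$ with $\varphi_d(t)>0$ and put $\rho=\rho_{12}$. Whenever $(1-\rho^2)a^2\le t$, there is $b$ with
\[
\|ae_1+be_2\|^2=\|be_1+ae_2\|^2=(1-\rho^2)a^2+(b-\rho a)^2=t .
\]
The minimum or the maximum of these two points is $a(e_1+e_2)$, so \eqref{eq:mtp} gives $\varphi_d(2(1-\rho)a^2)>0$. Thus $\varphi_d>0$ on $[0,2t/(1+\rho)]$. As $2/(1+\rho)>1$, iteration gives $\varphi_d>0$ everywhere.

Now let $\varphi_d>0$. If $\phi$ is twice differentiable on $(0,\infty)$, then for $c=1\pm\rho_*$ and $t=s^c$,
\[
\frac{{\rm d}^2}{{\rm d}s^2}\,\phi(s^c)=c\,s^{c-2}\Big(t\phi''(t)\pm\rho_*\big(\phi'(t)+t\phi''(t)\big)\Big),
\]
so \eqref{eq:convex} is condition (ii) of Theorem~\ref{th:main}. In general put $\psi_n(t)=\int\phi(\lambda t)k_n(\lambda)\,{\rm d}\lambda$, where $k_n$ is a smooth probability density supported in $[1,1+1/n]$. Each $\psi_n$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, and $\psi_n\to\phi$ pointwise. By Jensen's inequality $\exp\psi_n(\|x\|^2)$ is integrable, so the smooth case applies to $\psi_n$ after adding a constant. As conditions on $\phi$, both \eqref{eq:mtp} and \eqref{eq:convex} are preserved by dilations of $t$, averages and pointwise limits. Hence each holds for $\phi$ if and only if it holds for all $\psi_n$.
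\end{proof}

\section{Examples}\label{sec:ex}

\begin{ex}
Two families considered by \citet{RZ21} are settled by the inequality $|\beta|\le\rho_*(1+\beta)$. For $\varphi_d(t)\propto\exp(-t^\alpha)$ with $\alpha>0$ we have $\beta=\alpha-1$, so $X$ is $\mtp$ exactly when $\rho_*\ge|1-1/\alpha|$. Our hypotheses cover $\alpha<1$, where the density is not twice differentiable at its centre. For the t-distribution with $k$ degrees of freedom, $\beta(t)=-t/(k+t)\to-1$ as $t\to\infty$, so $X$ is never $\mtp$.
\end{ex}

\begin{ex}\label{ex:end}
Let $\varphi_d(t)\propto\exp\{-(1+t)^{1-1/d}\}$. This defines a smooth density with $\phi'<0$ and
\[
\beta(t)=-\frac1d\cdot\frac t{1+t}.
\]
Thus $-1/d<\beta(t)<1/(d-2)$ at every $t$. However $\inf_\T\beta=-1/d$, so by Theorem~\ref{th:dim} no choice of $\Sigma$ makes the density $\mtp$.
\end{ex}

\section{Discussion}\label{sec:disc}

Our proof shares two ingredients with that of \citet{RZ21}: the mixed derivative test and the matrix with equal partial correlations. The remaining steps are replaced as follows.

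Their change of variables, Lagrangian, Schur complement and analysis of stationary points become the second line of \eqref{eq:key}. That line yields both bounds at once and shows where they are attained. They obtain $\rho_*\ge0$ from the theorem that $\mtp$ vectors are conditionally increasing, together with the formula for elliptical conditional means. Here it follows from (ii) and the integrability of $p$, with no moment assumption. They obtain $\rho_*<1/(d-1)$ from a result on shrinking the entries of an M-matrix \citep[Proposition~6.1]{LUZ19}. Here it expresses that one vector has positive length.

The bound $|\ip{R_xu}{v}|\le\|u\|\,\|v\|$ is itself well known as a route to Buzano's inequality \citep{FK93}. What we add is the observation that writing the Hessian in terms of $R_x$ reduces total positivity to this bound and its cases of equality.

\end{document}
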